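\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\usepackage{url}
\usepackage{hyperref}

\newtheorem{df}{Definition}[section]
\newtheorem{thm}[df]{Theorem}
\newtheorem{lem}[df]{Lemma}
\newtheorem{cor}[df]{Corollary}
\newtheorem{remark}[df]{Remark}

\newcommand{\G}{{\Gamma_{ij}}}

\begin{document}

\title[A Short Analysis of the SHEM Coarse Space]{A Short Analysis of the
Spectral Harmonically Enriched Multiscale Coarse Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the condition number bound of Gander, Loneland and
Rahman for the two level additive Schwarz method with the spectral
harmonically enriched multiscale coarse space (SHEM). The setting is theirs:
a scalar diffusion problem in two dimensions with arbitrary contrast, linear
elements that are shape regular along the subdomain boundaries, and exact
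solvers. We first remove from a given function its discarded interface modes,
extended by zero. What remains splits orthogonally into coarse and local
parts, so that only one function has to be estimated. The proof needs no
partition of unity estimates and no stability estimate for a coarse
interpolant. It has explicit constants, and it is the same for every overlap
from the minimal one upwards. It also gives a bound for the non-spectral
variant (NSHEM), with a minimal Rayleigh quotient in place of the first
discarded eigenvalue.
\end{abstract}

\maketitle

\section{Introduction}

A coarse space makes a Schwarz method scalable \cite{TW}, and a well chosen
one also protects it against large jumps in the coefficients. The multiscale
finite element functions of \cite{HW} achieve this for certain coefficients,
for example isolated inclusions \cite{GLS}. For general coefficients one adds
eigenfunctions of local problems, which can be posed on subdomains \cite{GE},
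for Dirichlet to Neumann maps \cite{DNSS}, or in the overlaps \cite{GenEO}.

Gander, Loneland and Rahman \cite{GLR} showed that in two dimensions it is
enough to solve one dimensional eigenvalue problems on the interfaces between
subdomains. They call the resulting coarse space SHEM. Their main result,
\cite[Theorem~4.3]{GLR}, bounds the condition number of the additive Schwarz
operator $T$ with exact solvers by
\begin{equation}\label{eq:intro}
  \kappa(T)\le C\Bigl(1+\frac1{\lambda_{m+1}}\Bigr)\bigl(\rho(\mathcal E)+1\bigr).
\end{equation}
Here $\lambda_{m+1}$ is the smallest eigenvalue whose eigenfunction is
discarded, $\rho(\mathcal E)$ measures the interaction of the overlapping
subdomains, and $C$ does not depend on the coefficient or on the mesh sizes.
A later version of their manuscript is \cite{GLR2}; our comparisons and
statement numbers refer to \cite{GLR}. The construction was extended to three
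dimensions in \cite{EMR}, and other coarse spaces built from interface
eigenvalue problems are analyzed in \cite{HKKR,HS}.

The proofs in \cite{GLR,EMR,HS} follow a common plan. One introduces a coarse
interpolant $u_0$ of $u$ and bounds its energy, or that of $u-u_0$. One then
cuts $u-u_0$ into local pieces with a partition of unity and bounds their
energies. In \cite{GLR} the first bound uses a lemma on spectral projections,
the stability of multiscale interpolation, and a comparison function. The
second treats the parts of each piece inside and outside its subdomain
separately. It is carried out for the overlap $2h$, and a modification for
minimal overlap is indicated.

The purpose of this note is to show that these separate estimates can be
replaced by an identity. Let $z$ consist of the discarded interface modes of
$u$, extended by zero to all other nodes. Then $u-z$ is the sum of a coarse
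function and of functions supported in the non-overlapping subdomains. These
terms are mutually orthogonal, so their energies add up \emph{exactly} to that
of $u-z$. The function $z$ is controlled by the eigenvalue problem in a
diagonal norm, and its nodal values can therefore be handed to the subdomains
in any admissible way. The whole argument consists of two elementwise
inequalities and two applications of Pythagoras' theorem. It proves
\eqref{eq:intro} for any overlap for which the local spaces contain all nodal
basis functions, and $C$ depends only on the shape of the elements touching
the interfaces.

The ingredients are known, and our contribution is the way they are combined.
The elementwise inequalities and the zero extension of the interface error are
used in \cite{GLR}. The orthogonality of harmonic and interior functions is
classical, and enters the interpolation estimate \cite[Lemma~5.5]{EMR}. Yu,
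Dryja and Sarkis \cite{YDS} extend low interface modes harmonically and the
others by zero in order to define a different, non-overlapping preconditioner.
Our bound on $z$ is a weak approximation property in the sense of algebraic
multigrid \cite{Brandt}, for the coarse space enlarged by all interior
functions; see \cite{KSA} for a recent use of such properties with Schwarz
smoothers. The step from a stable decomposition to the condition number is the
standard one of \cite{Lions} and \cite[Chapter~2]{TW}, and we include its
proof.

\section{Preliminaries}

This section and the next recall the method of \cite{GLR}.

\subsection{The Model Problem}

Let $\mathcal T_h$ be a conforming triangulation of a bounded polygon
$\Omega\subset\mathbb R^2$. Let $V_h$ be the space of continuous piecewise
linear functions that vanish on $\partial\Omega$, with nodal basis
$\{\varphi_x\}$. The equation $-\nabla\cdot(\alpha\nabla u)=f$ leads to the
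inner product and norm
\[
  a(u,v):=\int_\Omega\alpha\nabla u\cdot\nabla v\,dx,\qquad
  \|v\|:=a(v,v)^{1/2}
\]
on $V_h$. The coefficient has a constant value $\alpha_K>0$ on each element
$K$. This is no restriction, since replacing $\alpha$ by its element averages
does not change $a$ on $V_h$.

\subsection{Subdomains}

We divide $\Omega$ into non-overlapping open subdomains
$\Omega_1,\dots,\Omega_N$ made up of elements. The skeleton
$\Gamma:=\bigcup_i\partial\Omega_i\setminus\partial\Omega$ is the disjoint
union of the vertices $x^k$ and the open interfaces $\G$. An interface is a
simple path of mesh edges between $\Omega_i$ and $\Omega_j$, each of whose end
points is a vertex or lies on $\partial\Omega$. It is listed once, with either
order of the two indices. By \emph{interface nodes} we mean the mesh nodes in
the open interfaces.

For an element $K$, let $h_K$ be its diameter and $r_K$ its smallest height.
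We set
\[
  h_i:=\min\{h_K: K\subset\overline\Omega_i,\ K\cap\partial\Omega_i\neq\emptyset\},
  \qquad
  \sigma:=\max\{h_K/r_K: K\cap\Gamma\neq\emptyset\}.
\]
The elements along the skeleton are shape regular precisely when $\sigma$
stays bounded.

Let $\Omega_i'\supset\Omega_i$ be the overlapping subdomains. We denote by
$V_h^0(\Omega_i)$ and $V_i$ the functions in $V_h$ that vanish outside
$\Omega_i$ and outside $\Omega_i'$ respectively, so that
$V_h^0(\Omega_i)\subset V_i$. Our only assumption on the overlap is that
\begin{equation}\label{eq:overlap}
  \text{every $\varphi_x$ belongs to at least one of $V_1,\dots,V_N$.}
\end{equation}
This holds for the overlap $2h$, for the minimal overlap $h$, and for every
larger one.

With the coarse space $V_0$ of Section~\ref{sec:coarse}, let $T_i$ be the
$a$-orthogonal projection onto $V_i$ for $i=0,\dots,N$. The two level additive
Schwarz operator is
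\[
  T:=T_0+T_1+\dots+T_N,
\]
and $\kappa(T)$ is the ratio of its extreme eigenvalues. For $1\le i,j\le N$,
let $\mathcal E_{ij}\in[0,1]$ be the least number such that
$|a(v,w)|\le\mathcal E_{ij}\|v\|\,\|w\|$ for all $v\in V_i$ and $w\in V_j$.
The spectral radius $\rho(\mathcal E)$ of the symmetric matrix $\mathcal E$ is
at most the largest number of subdomains $\Omega_j'$ that meet one
$\Omega_i'$.

\subsection{Eigenvalue Problems on Interfaces}

Let $V_h^0(\G)$ be the space of continuous piecewise linear functions on $\G$
that vanish at its end points, and let $M_{ij}$ be its dimension. On a mesh
edge in $\G$, let $\overline\alpha$ be the larger of the coefficients of the
two adjacent elements. For a node $x$, let $\beta_x:=\sum_{K\ni x}\alpha_K$.
With $D_t$ the tangential derivative, we set
\[
  \bar a_\G(u,v):=\int_\G\overline\alpha\,D_tu\,D_tv\,ds,\qquad
  b_\G(u,v):=h_i^{-1}\sum_{\text{nodes }x\in\G}\beta_x\,u(x)v(x).
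\]
Both forms are inner products on $V_h^0(\G)$.

\begin{df}[Interface Modes]
Let $\psi_{ij}^1,\dots,\psi_{ij}^{M_{ij}}$ be a $b_\G$-orthonormal basis of
$V_h^0(\G)$ with
\[
  \bar a_\G(\psi_{ij}^l,v)=\lambda_{ij}^l\,b_\G(\psi_{ij}^l,v)
  \quad\forall v\in V_h^0(\G),\qquad
  0<\lambda_{ij}^1\le\dots\le\lambda_{ij}^{M_{ij}}.
\]
Given integers $0\le m_{ij}\le M_{ij}$, the retained and the discarded modes
span
\[
  X_{ij}:=\operatorname{span}\{\psi_{ij}^l:l\le m_{ij}\},\qquad
  Z_{ij}:=\operatorname{span}\{\psi_{ij}^l:l>m_{ij}\}.
\]
We put $\lambda_{m+1}:=\min_\G\lambda_{ij}^{m_{ij}+1}$, where
$\lambda_{ij}^{M_{ij}+1}:=\infty$.
\end{df}

Both forms are diagonal in this basis. Hence
\begin{equation}\label{eq:modes}
  V_h^0(\G)=X_{ij}\oplus Z_{ij},\qquad
  \bar a_\G(X_{ij},Z_{ij})=0,\qquad
  b_\G(z,z)\le\frac{\bar a_\G(z,z)}{\lambda_{m+1}}\quad\forall z\in Z_{ij}.
\end{equation}
Nothing else about the eigenfunctions will be used. Exchanging $i$ and $j$
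rescales the eigenvalues and leaves $X_{ij}$ and $Z_{ij}$ unchanged. In
\cite{GLR} the minimum defining $\lambda_{m+1}$ runs over both orders. This
can only make it smaller, so our bound also holds with that convention.

\section{Construction of the Coarse Space}\label{sec:coarse}

\subsection{Discrete Harmonic Functions}

A function in $V_h$ is \emph{discrete harmonic} if it is $a$-orthogonal to
$V_h^0(\Omega_i)$ for all $i$. The functions in $V_h$ that vanish on $\Gamma$
form the $a$-orthogonal sum of the spaces $V_h^0(\Omega_i)$. Any nodal values
on $\Gamma$ therefore have a unique discrete harmonic extension.

\subsection{Multiscale Basis Functions}

For a vertex $x^k$, let $\phi_k^{\mathrm{ms}}$ be the discrete harmonic
function that equals one at $x^k$, vanishes at the other vertices, and
satisfies on every interface
\begin{equation}\label{eq:ms}
  \bar a_\G(\phi_k^{\mathrm{ms}},v)=0\qquad\forall v\in V_h^0(\G).
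\end{equation}

\subsection{Spectral Basis Functions}

Let $p_{ij}^l$ be the discrete harmonic function that equals $\psi_{ij}^l$ on
$\G$ and vanishes on the rest of $\Gamma$. The SHEM coarse space is
\[
  V_0:=\operatorname{span}\bigl(\{\phi_k^{\mathrm{ms}}\}_k\cup
  \{p_{ij}^l:\G\subset\Gamma,\ l\le m_{ij}\}\bigr).
\]

\section{Analysis of the Preconditioner}

We begin with the two elementwise inequalities, which relate the interface
forms to the energy. For $y\in V_h$ we write
\[
  |y|_\beta^2:=\sum_\G h_i\,b_\G(y,y)=\sum_{\text{interface nodes }x}\beta_x\,y(x)^2 .
\]

\begin{lem}\label{lem:elem}
Let $u,y\in V_h$, where $y$ vanishes at all nodes that are not interface
nodes. Then
\begin{equation}\label{eq:elem}
  \sum_\G h_i\,\bar a_\G(u,u)\le6\sigma^2\|u\|^2
  \qquad\text{and}\qquad
  \|y\|^2\le\tfrac32\sigma\,|y|_\beta^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $e$ be a mesh edge in $\G$. No side of a triangle is shorter than its
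smallest height, so the element next to $e$ in $\Omega_i$ gives
$h_i\le\sigma|e|$. Let $K$ be an element next to $e$ with
$\alpha_K=\overline\alpha$. Since $|e|\le h_K\le\sigma r_K$ and
$|K|=h_Kr_K/2$, we have $h_i|e|\le\sigma h_K^2\le2\sigma^2|K|$, and thus
\[
  h_i\int_e\overline\alpha\,(D_tu)^2\,ds\le2\sigma^2\int_K\alpha_K|\nabla u|^2\,dx .
\]
Summing over $e$ uses each $K$ at most three times, which proves the first
inequality.

If $x$ is an interface node and $K\ni x$, then
$\int_K|\nabla\varphi_x|^2\,dx\le|K|/r_K^2\le\sigma/2$, so
$\|\varphi_x\|^2\le\sigma\beta_x/2$. At most three basis functions are nonzero
on an element, so $\|y\|^2\le3\sum_xy(x)^2\|\varphi_x\|^2$. This proves the
second inequality.
\end{proof}

\begin{lem}[Stable Decomposition]\label{lem:stable}
Assume \eqref{eq:overlap}. Every $u\in V_h$ can be written as
$u=\sum_{i=0}^Nu_i$ with $u_i\in V_i$ and
\[
  \sum_{i=0}^N\|u_i\|^2\le C_0^2\|u\|^2,\qquad
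  C_0:=1+6\sqrt{\sigma^3/\lambda_{m+1}}.
\]
\end{lem}

\begin{proof}
On each interface, $u-\sum_ku(x^k)\phi_k^{\mathrm{ms}}$ belongs to
$V_h^0(\G)=X_{ij}\oplus Z_{ij}$. Let $z\in V_h$ equal its $Z_{ij}$ component
on each $\G$ and vanish at all other nodes. Then $u-z$ agrees on $\Gamma$ with
some $u_0\in V_0$, so that
\begin{equation}\label{eq:split}
  u-z=u_0+v_1+\dots+v_N,\qquad v_i\in V_h^0(\Omega_i).
\end{equation}
Since $u_0$ is discrete harmonic, the terms on the right are mutually
$a$-orthogonal.

On $\G$ we have $u=u_0+z$, and $\bar a_\G(u_0,z)=0$ by \eqref{eq:modes} and
\eqref{eq:ms}. Hence
\[
  b_\G(z,z)\le\lambda_{m+1}^{-1}\,\bar a_\G(z,z)\le\lambda_{m+1}^{-1}\,\bar a_\G(u,u).
\]
Multiplying by $h_i$, summing and using \eqref{eq:elem} gives
$|z|_\beta^2\le6\sigma^2\lambda_{m+1}^{-1}\|u\|^2$.

Now assign each interface node $x$ to one index $i\ge1$ with
$\varphi_x\in V_i$, and let $z_i\in V_i$ be the sum of the terms
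$z(x)\varphi_x$ assigned to $i$. Then $z=\sum_iz_i$ and
$|z|_\beta^2=\sum_i|z_i|_\beta^2$. By \eqref{eq:elem},
\[
  \max\Bigl\{\|z\|^2,\ \sum_{i=1}^N\|z_i\|^2\Bigr\}
  \le\tfrac32\sigma|z|_\beta^2\le\frac{9\sigma^3}{\lambda_{m+1}}\|u\|^2 .
\]
Put $u_i:=v_i+z_i$ for $i\ge1$. The triangle inequality in $V_h^{N+1}$ and the
orthogonality in \eqref{eq:split} give
\begin{align*}
  \Bigl(\sum_{i=0}^N\|u_i\|^2\Bigr)^{1/2}
  &\le\Bigl(\|u_0\|^2+\sum_{i=1}^N\|v_i\|^2\Bigr)^{1/2}
     +\Bigl(\sum_{i=1}^N\|z_i\|^2\Bigr)^{1/2}\\
  &=\|u-z\|+\Bigl(\sum_{i=1}^N\|z_i\|^2\Bigr)^{1/2}\le C_0\|u\|.\qedhere
\end{align*}
\end{proof}

\begin{remark}
The function $u_0$ coincides with the coarse interpolant $I_0u$ of
\cite{GLR}, so we also recover \cite[Lemma~4.1]{GLR} as it is stated there.
The energy of $u_0$ is never estimated on its own, and the overlap enters only
through the assignment of the nodes.
\end{remark}

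\begin{thm}\label{thm:main}
Assume \eqref{eq:overlap}. For any positive coefficients $\alpha_K$ and any
choice of the numbers $m_{ij}$, the additive Schwarz operator with the SHEM
coarse space satisfies
\[
  C_0^{-2}\|u\|^2\le a(Tu,u)\le\bigl(\rho(\mathcal E)+1\bigr)\|u\|^2
  \qquad\forall u\in V_h .
\]
In particular,
\[
  \kappa(T)\le C_0^2\bigl(\rho(\mathcal E)+1\bigr)
  \le\Bigl(2+\frac{72\sigma^3}{\lambda_{m+1}}\Bigr)\bigl(\rho(\mathcal E)+1\bigr).
\]
\end{thm}

\begin{proof}
The $T_i$ are $a$-orthogonal projections, so $T$ is self-adjoint and
$a(Tu,u)=\sum_{i=0}^N\|T_iu\|^2$. With the decomposition of
Lemma~\ref{lem:stable}, the Cauchy--Schwarz inequality gives
\[
  \|u\|^2=\sum_{i=0}^Na(T_iu,u_i)\le a(Tu,u)^{1/2}\,C_0\|u\|,
\]
which is the lower bound. For the upper bound let $w:=\sum_{i=1}^NT_iu$ and
$t:=\sum_{i=1}^N\|T_iu\|^2$. The definition of $\mathcal E$ gives
$\|w\|^2\le\rho(\mathcal E)\,t$. Hence
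$t=a(w,u)\le(\rho(\mathcal E)\,t)^{1/2}\|u\|$, that is,
$t\le\rho(\mathcal E)\|u\|^2$. It remains to add $\|T_0u\|^2\le\|u\|^2$.
\end{proof}

\section{Non-Spectral Harmonic Enrichment}

In \cite[Section~5]{GLR} the retained eigenfunctions are also replaced by the
solutions $\phi_{ij}^l\in V_h^0(\G)$ of
\[
  \bar a_\G(\phi_{ij}^l,v)=b_\G(g_{ij}^l,v)\qquad
  \forall v\in V_h^0(\G),\quad l=1,\dots,m_{ij},
\]
with prescribed functions $g_{ij}^l$ on $\G$. The resulting coarse space,
NSHEM, is studied there numerically. Our proof applies to it unchanged.

\begin{cor}
Assume \eqref{eq:overlap}. For any choice of the $g_{ij}^l$,
Theorem~\ref{thm:main} holds for the NSHEM coarse space with $\lambda_{m+1}$
replaced by
\[
  \mu:=\min_\G\ \inf\Bigl\{\frac{\bar a_\G(z,z)}{b_\G(z,z)}:\
  0\ne z\in V_h^0(\G),\ b_\G(g_{ij}^l,z)=0\text{ for all }l\le m_{ij}\Bigr\},
\]
where $\inf\emptyset:=\infty$.
\end{cor}

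\begin{proof}
Let $X_{ij}$ be the span of the $\phi_{ij}^l$, and let $Z_{ij}$ be its
$\bar a_\G$-orthogonal complement in $V_h^0(\G)$. Then $Z_{ij}$ consists of
the $z$ with $b_\G(g_{ij}^l,z)=0$ for all $l\le m_{ij}$. Thus \eqref{eq:modes}
holds with $\mu$ in place of $\lambda_{m+1}$, and no other property of the
eigenfunctions was used.
\end{proof}

The Courant--Fischer theorem gives $\mu\le\lambda_{m+1}$, so the
eigenfunctions are the best choice for this bound. We make no claim that $\mu$
is bounded below independently of $\alpha$ for a fixed family $g_{ij}^l$.

\section{Conclusion}

The condition number bound for SHEM follows from two orthogonality relations.
On each interface, the coarse space is orthogonal to the discarded modes, and
this bounds their contribution. In the domain, the coarse space is orthogonal
to the interior functions, and this splits everything else at no cost. Apart
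from the factor $\rho(\mathcal E)+1$, the geometry enters only through
$\lambda_{m+1}$ and the shape of the elements along the skeleton.

\end{document}
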